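# Covariance Matrix Adaptation Destroys the Global Convergence of the (1+1) Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) evolution strategy is globally convergent on continuously differentiable functions. It has been open whether this guarantee survives the adaptation of a covariance matrix. We show that it does not. For every dimension $d\ge2$, every $\alpha<1$, and every distribution of initial states, we construct a function with locally $\alpha$-Hölder gradient, compact sub-level sets, and a single critical point. On this function the unmodified (1+1)-CMA-ES with default parameters converges to a non-critical point, with probability as close to one as desired. The isotropic strategy minimizes the same function almost surely. The result also holds for arbitrarily small covariance learning rates and for the (1+1)-xNES. The proof rests on a regime in which the covariance matrix collapses onto a line faster than the search along that line converges.

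## 1 Introduction

An optimization method is called globally convergent if its iterates approach a critical point, however it is initialized. Such a method may end in a poor local optimum, but it does not stop on a slope. Glasmachers (2017, Corollary 3) proved that the (1+1) evolution strategy (ES), with isotropic Gaussian mutations and a target success rate below $1/2$, has this property in the following sense. If $f$ is continuously differentiable, with level sets of measure zero and compact sub-level sets, then the iterates almost surely have a critical limit point.

Evolution strategies used in practice also adapt the covariance matrix of their mutations. Glasmachers asked whether his analysis extends to two elitist algorithms of this type, and whether further assumptions would be needed. They are the (1+1)-CMA-ES (Igel et al., 2006, 2007) and the (1+1)-xNES (Glasmachers et al., 2010). We show that the extension is false for both, even on unimodal functions whose gradient is almost Lipschitz.

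The (1+1)-CMA-ES is shown in Algorithm 1. We analyze it in full, including the evolution path, the smoothed success rate, and the rule that stalls the path. Setting $c_p=1$, $c=0$ and $C=I$ gives the (1+1)-ES.

> **Algorithm 1: (1+1)-CMA-ES**
>
> **parameters** $\kappa>0$, $\tau\in(0,\frac12)$, $c_p,c_c\in(0,1]$, $c\in(0,1)$, $p_*\in(0,\infty]$, and $\gamma=\sqrt{c_c(2-c_c)}$
>
> **state** parent $m$, step size $\sigma$, covariance matrix $C$, path $p$, success rate $\bar p$
>
> **repeat**
> 1. $z\sim\mathcal N(0,I)$, $\;y\leftarrow C^{1/2}z$, $\;x\leftarrow m+\sigma y$
> 2. $\lambda\leftarrow\mathbf 1\{f(x)\le f(m)\}$
> 3. $\bar p\leftarrow(1-c_p)\bar p+c_p\lambda$, $\;\sigma\leftarrow\sigma\exp(\kappa(\bar p-\tau))$
> 4. $h\leftarrow\mathbf 1\{\bar p<p_*\}$, $\;\beta\leftarrow1-c+(1-h)c\gamma^2$
> 5. **if** $\lambda=1$ **then** $m\leftarrow x$, $\;p\leftarrow(1-c_c)p+h\gamma y$, $\;C\leftarrow\beta C+c\,pp^T$

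The isotropic case is by now well understood. Morinaga et al. (2022) bound the convergence rate on strongly convex smooth functions, and He (2026) gives complexity bounds for non-convex functions with Lipschitz gradient. Earlier, Akimoto et al. (2010) derived stationarity of limit points from an algorithm's behavior on linear functions. Algorithm 1 does lengthen its steps on linear functions. Our result therefore shows that this property alone is insufficient once the shape of the distribution is adapted.

Positive results that include covariance adaptation restrict either the matrix or the function. Akimoto et al. (2022) prove linear convergence of (1+1) strategies whose covariance matrix is kept boundedly conditioned. Diouane et al. (2015) add safeguards and a sufficient decrease test. Gissler (2024), Glasmachers and Krause (2022), and Kimura and Akimoto (2026) treat ellipsoidal level sets, the last under a hypothesis on the condition number. These works leave open whether degeneration of the matrix can really stop the search on a differentiable function.

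Earlier negative results have other causes. Rudolph (2001) shows that step size control can prevent the escape from a local optimum. Glasmachers (2017) exhibits premature convergence at points of low success probability, and Huang and Zhang (2026) prove non-convergence of direct search when descent directions are sampled too rarely. Closest in spirit are the counterexamples of McKinnon (1998) for the Nelder–Mead method and of Dai (2002) for BFGS. Those follow one deterministic trajectory, whereas we have to defeat most trajectories of a randomized method.

Our mechanism is as follows. Suppose that a fixed fraction of all offspring is rejected regardless of quality. For a suitable fraction, the steps still grow on a slope, but very slowly. The strategy then spends nearly all its time with steps too short to sense curvature. Meanwhile its covariance matrix collapses onto a line, at a rate that is not slow. The search ends at the minimum along this random line. A Cantor staircase forces that minimum into a null set, and small bumps on the complement of the null set carry out the rejections. The idea of lowering the success rate with a Cantor-type obstacle comes from a discontinuous example of Glasmachers (2017, Section 5.6).

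In summary,

1. we prove that the covariance matrix can collapse faster than the search converges (Theorem 1), and
2. we deduce that the (1+1)-CMA-ES is not globally convergent on continuously differentiable functions (Theorem 2).

Section 2 describes the update in suitable coordinates. Section 3 establishes the collapse, and Section 4 constructs the counterexample. Section 5 applies the result to specific algorithms and problems, and Section 6 lists open questions. Three technical proofs are deferred to the appendix.

## 2 Covariance Adaptation on a Slope

Throughout, $d\ge2$ and the parameters satisfy

$$(1-c_c)^2<1-c,\qquad c_p<p_*,\qquad \kappa\left(\tfrac12-\tau\right)+\tfrac14\log(1-c)>0. \tag{1}$$

The default parameters satisfy (1) in every dimension, see Section 5.1.

A *state* always has $\sigma>0$, $C$ positive definite, $\bar p\in[0,1]$, and $c\,pp^T\preceq C$. This covers the usual initialization $p=0$ and is preserved by the update. A prime denotes the value after one iteration, $\Delta$ denotes the change in one iteration, and $\mathbb E_t$ is the expectation given the first $t$ iterations. Note that $1-c\le\beta\le1$.

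**Definition 1.** Fix a vector $v$ not parallel to $e_1$. The *step length* is $A=\sigma\sqrt{C_{11}}$. The *slope* $s$ and the *width* $\rho>0$ are defined by

$$\operatorname{Cov}(y_1,v^Ty)=C_{11}\begin{pmatrix}1&s\\ s&s^2+\rho^2\end{pmatrix}.$$

Normalized coordinates of the step and the path are defined by

$$(y_1,v^Ty)=\sqrt{C_{11}}\,(\xi,\;s\xi+\rho w),\qquad (p_1,v^Tp)=\sqrt{C_{11}}\,(q,\;sq+\rho q_\perp).$$

The variables $\xi$ and $w$ are the components of $z$ along two orthonormal vectors determined by the state. Hence they are independent and standard normal. Moreover $|q|,|q_\perp|\le c^{-1/2}$.

**Lemma 1.** *Consider a successful iteration. Put*

$$\tilde q=(1-c_c)q+h\gamma\xi,\quad \tilde q_\perp=(1-c_c)q_\perp+h\gamma w,\quad G=\beta+c\tilde q^2,\quad \omega=\beta/G,$$

*and $N(a)=a/\sqrt{\beta+ca^2}$. Then*

$$C_{11}'=GC_{11},\quad q'=N(\tilde q),\quad |q_\perp'|\le N(|\tilde q_\perp|),$$

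$$s'=s+\rho\,\frac{c\tilde q\tilde q_\perp}{G},\qquad \rho'^2=\rho^2\,\frac{\beta+c\omega\tilde q_\perp^2}{G}.$$

The proof is in the appendix. The lemma shows that the change of $\log A$ depends on the past only through $\bar p$ and $q$.

**Definition 2.** A *memory* is a pair $\chi=(\bar p,Q)\in[0,1]\times[-c^{-1/2},c^{-1/2}]$. Given $\lambda\in\{0,1\}$ and $Z\in\mathbb R$, compute $\bar p'$, $h$ and $\beta$ as in Algorithm 1, and let $\tilde Q=(1-c_c)Q+h\gamma Z$. Put $Q'=N(\tilde Q)$ if $\lambda=1$, and $Q'=Q$ otherwise. Define

$$F(\chi,\lambda,Z)=(\bar p',Q'),\qquad I(\chi,\lambda,Z)=\kappa(\bar p'-\tau)+\tfrac\lambda2\log(\beta+c\tilde Q^2).$$

For a constant $K_0\ge1$, whenever $|Z|\le\|z\|$ we have

$$|I|\le\bar I:=K_0+\|z\|^2/2. \tag{2}$$

Suppose that on the linear function $-x_1$ each offspring is admitted to selection only with probability $\theta$. Then successes have probability $\theta/2$, and successful steps are half-normal. The next lemma gives the resulting growth rate $\mu$ of $\log A$. It also gives a solution $H$ of the Poisson equation, the standard device for removing the influence of the memory.

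**Lemma 2.** *Let $\lambda$ be Bernoulli with mean $\theta/2$, and let $Z$ be independent and half-normal. There are a continuous function $\mu$ on $(0,1]$ and measurable functions $H_\theta$, bounded uniformly for $\theta$ in compact subsets of $(0,1]$, such that*

$$\mathbb E\big[I(\chi,\lambda,Z)+H_\theta(F(\chi,\lambda,Z))\big]-H_\theta(\chi)=\mu(\theta)\quad\text{for all }\chi.$$

*There is $\theta_0\in(0,1)$ with $\mu(\theta_0)=0$ and $\mu>0$ on $(\theta_0,1]$.*

This proof is also in the appendix.

## 3 Collapse of the Covariance Matrix

**Definition 3.** Let $B_0,B_1,\dots$ be independent Bernoulli variables with mean $\theta$, independent of the mutations. The *thinned run* on $f$ is Algorithm 1 with line 2 replaced by $\lambda_t=B_t\mathbf 1\{f(x_t)\le f(m_t)\}$.

In this section $f(x)=g(x_1)$, where $g:\mathbb R\to\mathbb R$ is convex with a unique minimizer $x^*$. We write $r_t=|m_{t,1}-x^*|$ and fix an initial state with $r_0>0$.

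**Theorem 1.** *There are $\theta\in(\theta_0,1)$ and $\delta>0$, depending only on $d$ and the parameters, such that the thinned run almost surely satisfies:*

- *(a) $\log A_t-\log r_t=o(t)$.*
- *(b) $g(m_{t,1})-g(x^*)$ tends to zero exponentially fast.*
- *(c) $A_t\ge e^{-\delta t-o(t)}$.*
- *(d) The slope has a limit $s_\infty$, and $\rho_t+|s_t-s_\infty|\le e^{-2\delta t+o(t)}$.*

The essential point is that the rate in (d) exceeds the rate in (c).

We work with an arbitrary $\theta\in(\theta_0,1]$ and write $\mu=\mu(\theta)$. The letter $K$ denotes positive constants that depend only on $d$ and the parameters. **In particular, they do not depend on $\theta$.**

Like Morinaga et al. (2022), we use the strong law for martingales. If $M_t$ is determined by the first $t+n$ iterations, with $n$ fixed, and $\sup_t\mathbb EM_t^2<\infty$, then almost surely

$$\max_{t\le T}|M_t|=o(T),\qquad \max_{T'\le T}\Big|\sum_{T'\le t<T}(M_t-\mathbb E_tM_t)\Big|=o(T). \tag{3}$$

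For $n>1$ this follows by splitting the sum into residue classes modulo $n$.

Let $Z$ and $Q$ be $\xi$ and $q$ multiplied by the sign of $x^*-m_1$. The triples $(B_t,Z_t,w_t)$ are i.i.d. Put $\chi=(\bar p,Q)$, $H=H_\theta(\chi)$, $I=I(\chi,\lambda,Z)$, and

$$u=\log(A/r),\quad Y=e^uZ,\quad W(u)=\min\{1,e^{u/2}\},\quad S_T=\sum_{t<T}W(u_t).$$

Thus $Y$ is the fraction of the distance to $x^*$ covered by the mutation. The sum $S_T$ is a soft count of the iterations in which $x^*$ is within reach. We have

$$\Delta\log A=I,\qquad \Delta u=I-\lambda\log|1-Y|\le\bar I+\Lambda,\qquad \Lambda:=\log^+\frac1{|1-Y|}.$$

Uniformly in $u$,

$$\mathbb E_t[\bar I\,\mathbf 1\{Y\ge1\}]\le KW(u),\qquad \mathbb E_t\Lambda\le KW(u),\qquad \mathbb E_te^{(\bar I+\Lambda)/2}\le K. \tag{4}$$

The first bound follows from the Cauchy–Schwarz and Markov inequalities. For the second, note that $\Lambda\le\min\{2|Y|,\log2\}$ for $Y\notin[\frac12,2]$, while on $[\frac12,2]$ the density of $Y$ is at most $K\min\{1,e^u\}$. The third follows in the same way, since the weight $e^{\|z\|^2/4}$ merely doubles the variance of $z$, up to a constant factor, and $|1-y|^{-1/2}$ is locally integrable.

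If $Y<1$, then $\lambda=B\mathbf 1\{Z\ge0\}$ and the parent does not cross $x^*$. On this event the iteration agrees with the model of Lemma 2. Therefore

$$\big|\mathbb E_t[I+\Delta H]-\mu\big|\le KW(u). \tag{5}$$

Let $U=u+H$. From (4), (5) and $\log|1-Y|\le|Y|$ we obtain

$$\mathbb E_t\Delta U\le\mu+KW(u),\qquad \mathbb E_te^{u'/2}\le Ke^{u/2}, \tag{6}$$

$$\mathbb E_t\Delta U\ge\mu-KW(u)\quad\text{if }u\le0. \tag{7}$$

Finally, $r'\le r+A|Z|$ shows that the negative part $u^-$ satisfies

$$|\Delta(u^-)|\le\bar I+\Lambda+|Z|. \tag{8}$$

The next lemma says that for small $\mu$ the minimizer is rarely within reach.

**Lemma 3.** *Almost surely, $u_T=o(T)$, $\;S_T\le K\mu T+o(T)$, and $\log A_T\ge-K\mu T-o(T)$. Moreover, $u_t$ visits some fixed bounded interval with positive lower density.*

**Proof.** *Long steps.* Put $V=u+\kappa\frac{1-c_p}{c_p}\bar p$. Then

$$\Delta V=\kappa(\lambda-\tau)+\lambda\left(\tfrac12\log G-\log|1-Y|\right).$$

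So a failure lowers $V$ by exactly $\kappa\tau$. In all cases $\Delta V\le\Xi-\kappa\tau$, where $\Xi=(K+\bar I-\log|1-Y|)^+$. The law of $\Xi$ depends only on $u$. By (4), $\Xi$ is bounded in $L^2$, and it tends to zero in probability as $u\to\infty$. Choose $L_0\ge\kappa\tau$ such that $\mathbb E_t\Xi\le\kappa\tau/2$ for $u\ge L_0$.

Let $M_t=\Xi_t-\kappa\tau$ if $u_t\ge L_0$, and $M_t=V_{t+1}^+$ otherwise. Then $\Delta(V^+)\le M_t$, and $M_t$ has bounded second moments. In the first case $\mathbb E_tM_t\le-\kappa\tau/2$. In the second case $\mathbb E_tM_t\le KW(u_t)$, by (6). Summing over $t<T$ and using (3) and $V_T^+\ge0$ bounds the number of times with $u_t\ge L_0$, and gives

$$S_T\le K\sum_{t<T,\;u_t<L_0}W(u_t)+o(T). \tag{9}$$

Summing instead from the last time before $T$ with $u_t<L_0$, or from $0$ if there is none, gives $u_T\le V_T^+\le o(T)$.

*Short steps.* By (7), there is $L_1>0$, depending on $\mu$, such that $\mathbb E_t\Delta U\ge0$ whenever $u\le-L_1$. In this region $\Delta U$ has bounded second moments. By (8) and (3), every entry into the region before time $T$ occurs at depth $o(T)$. Applying (3) from the last entry gives $u_T\ge-o(T)$. Hence $u_T=o(T)$.

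*The bound on $S_T$.* Since $U-V$ is bounded, we can fix $n$ such that $n$ consecutive failures lower $U$ by at least $1$. From any state such a sequence has probability at least $2^{-n}$, because $Z<0$ implies failure. For $L>0$ define

$$\psi(a)=e^{(a+L)/4}-1-\frac{a+L}4\quad(a\le-L),\qquad\psi(a)=0\quad(a>-L).$$

This function is convex and non-negative, with $-\frac14\le\psi'\le0$. If $U_t\le-L$, then with $k_0=e^{-1/4}-\frac34>0$,

$$\psi(U_{t+n})-\psi(U_t)\ge\psi'(U_t)(U_{t+n}-U_t)+k_0e^{(U_t+L)/4}\,\mathbf 1\{U_{t+n}\le U_t-1\}.$$

Iterating (6) gives $\mathbb E_t[U_{t+n}-U_t]\le n\mu+Ke^{U_t/2}$. Also $e^{(U_t+L)/4}\ge e^{L/2}e^{U_t/2}$. So the conditional mean of the left-hand side is at least

$$-n\mu+\big(2^{-n}k_0e^{L/2}-K\big)e^{U_t/2}.$$

Fix $L$, independently of $\theta$, so large that this is at least $W(u_t)-n\mu$. If $U_t>-L$, then $\psi(U_{t+n})-\psi(U_t)\ge0$.

These differences have bounded second moments by (8). Their sum over $t<T$ telescopes, and is $o(T)$ because $u_T=o(T)$. By (3),

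$$\sum_{t<T,\;U_t\le-L}W(u_t)\le n\mu T+o(T). \tag{10}$$

It remains to count the times with $U_t>-L$ and $u_t<L_0$. From this bounded range, a fixed number $n'$ of failures leads to $-K\le U_{t+n'}\le-L$. At such times,

$$\mathbb E_t\big[W(u_{t+n'})\mathbf 1\{U_{t+n'}\le-L\}\big]\ge1/K.$$

By (3) and (10), there are at most $K\mu T+o(T)$ such times before $T$. Together with (9) and (10), this proves the bound on $S_T$.

*Consequences.* By (5) and (3),

$$|\log A_T-\mu T|\le KS_T+o(T). \tag{11}$$

This gives the lower bound on $\log A_T$. By elitism $r_t$ is bounded, so $\log A_T\le o(T)$. Now (11) also gives $S_T\ge\mu T/K-o(T)$. The times with $u_t<-L_2$ contribute at most $e^{-L_2/2}T$ to the sum in (9). For large $L_2$, the interval $[-L_2,L_0]$ is therefore visited with positive lower density. ∎

Products of independent random matrices typically degenerate (Furstenberg, 1963). Here the factors depend on each other through selection and the path, so we prove the collapse by a direct comparison.

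**Proof of Theorem 1.** Part (a) is contained in Lemma 3. While $u_t$ is in a bounded interval, the event $\{B=1,\ \frac12\le Y\le1\}$ has conditional probability bounded away from zero. By convexity this event at least halves $g(m_1)-g(x^*)$. So Lemma 3 and (3) give (b).

To control the width, we run a second memory $\hat\chi=(\bar p,R)$ that is driven by $|w|$:

$$R_0=|q_{\perp,0}|,\qquad\hat\chi'=F(\hat\chi,\lambda,|w|),\qquad\hat I=I(\hat\chi,\lambda,|w|).$$

Write $\tilde R=(1-c_c)R+h\gamma|w|$. Since $N$ is increasing, Lemma 1 gives $|q_\perp|\le R$ by induction. The same lemma then gives

$$\Delta\log\rho\le\hat I-I-\Gamma,\qquad\Gamma:=\frac\lambda2\log\frac{\beta+c\tilde R^2}{\beta+c\omega\tilde R^2}\ge0.$$

The variable $|w|$ is half-normal and independent of $B\mathbf 1\{Z\ge0\}$. Hence (5) also holds for the second memory, and

$$\sum_{t<T}(\hat I_t-I_t)\le KS_T+o(T).$$

Choose $k$ with $(1-c_p)^k+c_p<p_*$, and let $z_*=(1+c^{-1/2})/\gamma$. Call $t$ *favorable* if

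$$Z_{t-k},\dots,Z_{t-1}<0,\qquad B_t=1,\qquad Z_t\ge z_*,\qquad|w_t|\ge1.$$

Favorable times have density at least $1/K$, since $\theta>\theta_0$. A favorable iteration with $Y_t<1$ is a success with $h=1$, $\tilde Q\ge1$ and $\tilde R\ge\gamma$. It therefore has $\omega\le1/(1+c)$ and $\Gamma\ge1/K$. By (3) and (4), the number of $t<T$ with $Y_t\ge1$ is at most $KS_T+o(T)$.

With Lemma 3 we conclude that, for some $\delta>0$ independent of $\theta$,

$$\log\rho_T\le(-3\delta+K\mu)T+o(T),\qquad\log A_T\ge-K\mu T-o(T).$$

Choose $\theta>\theta_0$ so close to $\theta_0$ that $K\mu\le\delta$. This proves (c) and the bound on $\rho_t$. Finally, Lemma 1 gives $|\Delta s_t|\le K\rho_t(1+|w_t|)\le\rho_te^{o(t)}$, which completes (d). ∎

## 4 Premature Convergence

From now on $\theta$ and $\delta$ are fixed as in Theorem 1. Two steps remain. We must add a descent direction that the collapsing distribution never detects, and we must replace the random thinning by a differentiable function.

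Given $\alpha\in(0,1)$, fix $\nu\in(\alpha,1)$, and put $\ell=2^{-1/\nu}<\frac12$ and $b=(\nu-\alpha)/3$.

The intervals of level $0$ are $[i,i+1]$, $i\in\mathbb Z$. From each interval of level $k-1$ we remove a central open *gap* of generation $k$, leaving two intervals of level $k$ and length $\ell^k$. The gaps cover almost all of $\mathbb R$. Let $\Phi$ be the Cantor staircase: it is continuous and non-decreasing, has $\Phi(0)=0$, is constant on gaps, and rises by $2^{-k}$ across each interval of level $k$. An interval of length at most $\ell^k$ meets at most three intervals of level $k$, so $\Phi$ is locally $\nu$-Hölder.

With $v=e_2+\dots+e_d$, define the convex ridge

$$f_{\zeta,\eta}(x)=g_\zeta(x_1)+\eta\,v^Tx,\qquad g_\zeta(a)=\int_0^a\Phi-\zeta a.$$

If $\zeta$ is not a dyadic rational, then $g_\zeta$ has a unique minimizer.

For $n\in\mathbb N$, cut each gap $J$ into $n\lceil|J|^{-b}\rceil$ open intervals of equal length, called *$n$-cells*. The $n$-cells refine the $1$-cells. A cell $P\subset J$ carries the bump

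$$\phi_P(a)=|J|^{1+\nu-b}\,\sin^2\!\Big(\pi\frac{a-\inf P}{|P|}\Big)\mathbf 1_P(a).$$

Let $\phi_n$ be the sum of the bumps of all $n$-cells.

We have $|J|^{1+b}/(2n)\le|P|\le|J|^{1+b}$. Hence $|\phi_P'|\le2\pi n|J|^{\nu-2b}$, and the $\alpha$-Hölder constant of $\phi_P'$ is at most

$$K_n|J|^{1+\nu-b-(1+b)(1+\alpha)}\le K_n.$$

The cells are disjoint. Consequently **every sum of the bumps of the $n$-cells with bounded coefficients is continuously differentiable, with $\alpha$-Hölder derivative.** Indeed, the series converges in $C^1$ on bounded sets, and any two points involve at most two bumps.

**Definition 4.** Write $X_t=x_{t,1}$. A run on $f$ is *trapped* if:

- (T1) $x_t-m_t$ tends to zero exponentially fast, and the condition number of $C_t$ grows exponentially fast.
- (T2) The points $X_t$ lie in gaps whose lengths tend to zero, and only finitely many pairs of them share a $1$-cell.
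- (T3) For each $n$, $\;|f(x_t)-f(m_t)|=o(\phi_n(X_t))$.

By (T1), a trapped run converges. The other two properties say that the run keeps meeting new bumps, and that these are high enough to decide the selection.

**Lemma 4.** *Fix an initial state. For almost every $\zeta\in[0,1]$, the thinned run on $f_{\zeta,0}$ is almost surely trapped. Moreover, the differences $D_t=f_{\zeta,0}(x_t)-f_{\zeta,0}(m_t)$ are almost surely non-zero and satisfy $|D_t|=A_t^{1+\nu}e^{o(t)}$.*

The proof combines Theorem 1 with the Borel–Cantelli lemma and is given in the appendix.

We now turn on the descent direction. Along a line of slope $s$, the function $f_{\zeta+\eta s,\eta}$ agrees with $f_{\zeta,0}$ up to a constant. The limiting slope depends on the whole future of the run, so we compare the two problems path by path.

**Lemma 5.** *Fix an initial state, and draw $\zeta$ uniformly from $[0,1]$. The probability that the thinned run on $f_{\zeta,\eta}$ is trapped tends to one as $\eta\downarrow0$.*

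**Proof.** Use the same inputs $(z_t,B_t)$ for all $\zeta$ and $\eta$. By Fubini's theorem, for almost every input sequence the conclusions of Theorem 1 and Lemma 4 hold for almost every $\zeta$. Fix such a sequence, with $\|z_t\|=o(t)$.

Let $\mathcal G_M$ be the set of those $\zeta$ for which, in addition, the run on $f_{\zeta,0}$ satisfies, for all $t$,

$$|D_t|\ge M^{-1}e^{-3\delta t/2}A_t(1+\|z_t\|),\qquad\rho_t+|s_t-s_\infty|\le Me^{-3\delta t/2}. \tag{12}$$

By Lemma 4 and Theorem 1(c, d), the Lebesgue measure $|\mathcal G_M|$ tends to one as $M\to\infty$.

First we show that $s_\infty$ is a Lipschitz function on $\mathcal G_M$. If the runs for $\zeta,\zeta'\in\mathcal G_M$ always make the same decisions, then their limiting slopes agree. Otherwise let $t$ be the first iteration in which the decisions differ. The states and offspring at time $t$ agree, while the two values of $D_t$ have opposite signs. Hence $|D_t|\le|\zeta-\zeta'|A_t|\xi_t|$. By (12),

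$$|s_\infty(\zeta)-s_\infty(\zeta')|\le2Me^{-3\delta t/2}\le2M^2|\zeta-\zeta'|.$$

Now let $\eta<1/(2M^2)$ and $\zeta\in\mathcal G_M$, and put $\hat\zeta=\zeta+\eta s_\infty(\zeta)$. Along the run on $f_{\zeta,0}$,

$$f_{\hat\zeta,\eta}(x_t)-f_{\hat\zeta,\eta}(m_t)=D_t+\eta A_t\big((s_t-s_\infty)\xi_t+\rho_tw_t\big).$$

By (12), the last term has absolute value at most $|D_t|/2$. So all comparisons agree. By induction, the run on $f_{\hat\zeta,\eta}$ is the same run, and it is trapped.

The map $\zeta\mapsto\hat\zeta$ on $\mathcal G_M$ has an inverse with Lipschitz constant $(1-2\eta M^2)^{-1}$. It moves points by at most $\eta(|s_0|+M)$. Thus the set of $\hat\zeta\in[0,1]$ with a trapped run has measure at least

$$(1-2\eta M^2)|\mathcal G_M|-2\eta(|s_0|+M).$$

Let $\eta\to0$ and then $M\to\infty$. Dominated convergence over the inputs finishes the proof. ∎

We can now prove the main result.

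**Theorem 2.** *Let $d\ge2$, and let the parameters satisfy (1). Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1)$, and any probability distribution of initial states. There is a function $f:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *It is continuously differentiable, with locally $\alpha$-Hölder gradient. Its sub-level sets are compact, its level sets have measure zero, and its only critical point is its global minimizer.*
2. *From every initial state, the (1+1)-ES converges almost surely to the minimizer.*
3. *With probability greater than $1-\varepsilon$, the (1+1)-CMA-ES converges exponentially fast to a point $m_\infty$ with*
$$\|\nabla f(m_\infty)\|\ge1\qquad\text{and}\qquad f(m_\infty)\ge\min f+1,$$
*while the condition number of its covariance matrix diverges exponentially fast.*

**Proof.** The set on which some $\phi_n$ vanishes has measure zero. By Fubini's theorem we may shift the origin so that $m_{0,1}$ almost surely avoids it. The points $X_t$ have conditional densities. So they too avoid this set, and $m_{0,1},X_0,X_1,\dots$ are almost surely distinct.

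*A run with labels.* Give the points $m_0,x_0,x_1,\dots$ independent labels. A label is $0$ with probability $\theta$, and otherwise uniform on $[1,2]$. In the *labeled run*, an offspring is accepted if its label is smaller than that of the parent. It is also accepted if both labels are zero and its value of $f_{\zeta,\eta}$ is at most that of the parent. Otherwise it is rejected.

After an almost surely finite time the parent has label zero. Up to that time the run does not depend on $\zeta$ or $\eta$, and afterwards it is a thinned run. Prefixing finitely many iterations does not affect (T1)–(T3). By Lemma 5 and dominated convergence, we can fix $\eta>0$ and a non-dyadic $\zeta$ such that the labeled run is trapped with probability greater than $1-\varepsilon$.

*From labels to bumps.* Give each $n$-cell $P$ an independent label $L_P$ with the same law. For $M>1$ define the random function

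$$f_1(x)=f_{\zeta,\eta}(x)+\Psi(x_1),\qquad\Psi=\sum_{P:\,L_P>0}M^{L_P}\phi_P.$$

Run Algorithm 1, without thinning, on $f_1$. We couple it with the labeled run by using the same initial state and mutations, and by revealing cell labels only when needed. A cell receives the label of the first point that falls into it. Cells never visited receive fresh labels. A point's label is independent of its position and of the past, so this produces the correct joint law of function and run.

Suppose the labeled run is trapped. By (T2), its points occupy distinct $n$-cells for all large $n$. Fix $n$ such that, with probability greater than $1-\varepsilon$, the run is trapped and has this property. On this event, $f_1$ reproduces all decisions of the labeled run once $M$ is large enough:

- In the finitely many iterations where the parent has a positive label, the two labels differ almost surely. The bump of the larger label dominates as $M\to\infty$.
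- If both labels are zero, then $f_1=f_{\zeta,\eta}$ at both points.
- If only the offspring has a positive label, then $f_1$ rejects it provided that $M\phi_n(X_t)>|f_{\zeta,\eta}(x_t)-f_{\zeta,\eta}(m_t)|$. By (T3), this holds for all $t$ when $M$ is large.

Hence, for a large deterministic $M$, the run on $f_1$ satisfies (T1) with probability greater than $1-\varepsilon$. By Fubini's theorem, the same is true for some fixed choice of the cell labels. Fix such a choice. Then $f_1$ is a deterministic function with locally $\alpha$-Hölder gradient.

*Making the function unimodal.* Choose $R_*$ such that, with probability greater than $1-\varepsilon$, (T1) holds and all points of the run lie in the cube $[-R_*,R_*]^d$.

Let $\psi_1$ be smooth and non-decreasing, equal to $0$ below $-R_*-2$ and to $1$ above $-R_*-1$. Let $\psi_2$ be smooth and convex, with a unique minimizer and with $\psi_2(a)=a$ for $a\ge-R_*-2$. Define

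$$f(x)=\frac{g_\zeta(x_1)+\psi_1(x_2)\Psi(x_1)}{\eta}+\sum_{j=2}^d\psi_2(x_j).$$

For $x_2\ge-R_*-2$ we have $\partial_2f\ge1$, because $\Psi\ge0$. For $x_2<-R_*-2$, the function equals the convex function $g_\zeta(x_1)/\eta+\sum_{j\ge2}\psi_2(x_j)$. This convex function is coercive and is a lower bound for $f$ everywhere. It has exactly one critical point, which lies in that half-space. Away from this point, the level sets of $f$ are hypersurfaces. This proves claim 1.

By the result of Glasmachers quoted in Section 1, the minimizer is almost surely a limit point of the (1+1)-ES. Elitism and compactness then give claim 2.

On the cube we have $f=f_1/\eta$. So the runs on $f$ and $f_1$ agree as long as all their points stay there. Every point of the cube satisfies $\partial_2f=1$ and $f\ge\min f+1$. This proves claim 3. ∎

## 5 Case Studies

### 5.1 Default Parameters and Small Learning Rates

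The defaults of Igel et al. (2006) are

$$\tau=\tfrac2{11},\quad\kappa=\tfrac1{(1+d/2)(1-\tau)},\quad c_p=\tfrac1{12},\quad c_c=\tfrac2{d+2},\quad c=\tfrac2{d^2+6},\quad p_*=0.44.$$

They satisfy $c<c_c$ and $c_p<p_*$, as well as

$$\kappa\left(\tfrac12-\tau\right)=\frac7{9(d+2)}>\frac1{2(d^2+4)}\ge-\tfrac14\log(1-c).$$

So Theorem 2 applies in every dimension $d\ge2$. The initial distribution is arbitrary. It may, for example, consist of $C=I$, a fixed step size, and a parent drawn uniformly from a box.

For any other parameters with $c_p<p_*$, condition (1) holds for all sufficiently small $c>0$. Slower learning therefore does not restore the guarantee.

### 5.2 The (1+1)-xNES

This algorithm multiplies $\sigma$ by $e^{c_+}$ after a success and by $e^{c_-}$ after a failure, where $c_-<0<c_+$. After a success it also sets

$$C\leftarrow C^{1/2}\exp\big(c(zz^T-I)\big)C^{1/2}.$$

**Corollary 1.** *Theorem 2 holds for the (1+1)-xNES whenever $0<c\le1$ and $c_++c_->c/2$.*

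**Proof.** The update reads $C'=\beta C+c(z)yy^T$, with $\beta=e^{-c}$ and $c(z)=e^{-c}(e^{c\|z\|^2}-1)/\|z\|^2$. The formulas for $C_{11}$, $s$ and $\rho$ in Lemma 1 hold with these coefficients and with $(\tilde q,\tilde q_\perp)=(\xi,w)$. Since $e^{-c}\le G\le e^{c\|z\|^2}$, the bound (2) holds.

There is no memory. So Lemma 2 holds with $H=0$ and

$$\mu(\theta)=c_-+\tfrac\theta2(c_+-c_-)+\tfrac\theta4\,\mathbb E\log G,$$

which is negative at $0$ and positive at $1$. Lemma 3 follows as before, with $V=u$ and $\kappa\tau=-c_-$.

For Theorem 1(d), note that

$$\Delta\log\rho=\frac\lambda2\log\frac{\beta+c(z)\omega w^2}{\beta+c(z)\xi^2}.$$

The logarithm is bounded by $\|z\|^2$ in absolute value and is even in $\xi$. Its mean is negative, because $\omega<1$ almost surely and $\xi,w$ are exchangeable given $\|z\|$. By (4), $\mathbb E_t\Delta\log\rho\le-1/K+KW(u)$. Also $|\Delta s_t|\le\rho_te^{\|z_t\|^2}=\rho_te^{o(t)}$. This gives Theorem 1, and Section 4 uses no further property of the update. ∎

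### 5.3 The Perturbed Sphere

Counterexamples occur arbitrarily close to every non-constant smooth function, including the sphere function $\|x\|^2$. Here, unlike in Theorem 2, we also choose the initial state.

**Corollary 2.** *Let $f_*\in C^2(\mathbb R^d)$ be non-constant, and let $\alpha,\varepsilon\in(0,1)$. There is a function $f$ with the same critical points and with $\|f-f_*\|_{C^{1,\alpha}}<\varepsilon$, and there is an initial state, such that Algorithm 1 converges to a non-critical point of $f$ with probability greater than $1-\varepsilon$.*

**Proof.** The law of the algorithm is invariant under affine changes of coordinates, if the initial state is transformed accordingly. We may therefore assume that $f_*(0)=0$ and $\nabla f_*(0)=v$.

Take $f_1$ and $R_*$ from the proof of Theorem 2, for a fixed initial state. Write $f_1(x)/\eta=v^Tx+\Omega(x_1)$. Let $\psi_3$ be smooth, compactly supported, and equal to $1$ near $[-R_*,R_*]^d$. For small $a>0$ put

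$$f(x)=f_*(x)+\psi_3(x/a)\big(v^Tx+a^2\Omega(x_1/a)-f_*(x)\big).$$

By Taylor's theorem, the functions $x\mapsto a^{-2}(f-f_*)(ax)$ are bounded in $C^{1,\alpha}$, uniformly in $a$. So $\|f-f_*\|_{C^{1,\alpha}}=O(a^{1-\alpha})$, and for small $a$ the critical points are unchanged. With $T_a=\operatorname{diag}(a,a^2,\dots,a^2)$, we have $f\circ T_a=a^2f_1/\eta$ near the cube. It remains to transform the initial state by $T_a$. ∎

## 6 Conclusions and Future Work

Covariance matrix adaptation can make an elitist evolution strategy fail on a differentiable unimodal problem that the isotropic strategy solves almost surely. A global convergence theorem for the (1+1)-CMA-ES or the (1+1)-xNES must therefore either modify the algorithm, for instance by bounding the condition number, or assume more than a Hölder continuous gradient.

The counterexample depends on the parameters and on the initial distribution, and our estimates are asymptotic. We make no claim about how often the effect occurs in applications. The following questions remain open.

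- **Lipschitz gradients.** Theorem 2 does not cover $\alpha=1$. Our construction needs $g'$ to map a null set of minimizers onto a set of slopes of positive measure, which a Lipschitz derivative cannot do. Settling this case in either direction requires a further idea.
- **Other updates.** Active covariance updates learn from rejected offspring, and the non-elitist CMA-ES has a different step size rule. Our proof covers neither.
- **Minimal safeguards.** In our example the condition number grows exponentially. It would be useful to know the fastest growth that can be permitted without losing global convergence.

## References

Akimoto, Y., Auger, A., Glasmachers, T., and Morinaga, D. (2022). Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32.

Akimoto, Y., Nagata, Y., Ono, I., and Kobayashi, S. (2010). Theoretical analysis of evolutionary computation on continuously differentiable functions. In *GECCO*.

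Dai, Y.-H. (2002). Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13.

Diouane, Y., Gratton, S., and Vicente, L. N. (2015). Globally convergent evolution strategies. *Mathematical Programming*, 152.

Furstenberg, H. (1963). Noncommuting random products. *Transactions of the American Mathematical Society*, 108.

Gissler, A. (2024). *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, Institut Polytechnique de Paris.

Glasmachers, T. (2017). Global convergence of the (1+1) evolution strategy. arXiv:1706.02887.

Glasmachers, T. and Krause, O. (2022). Convergence analysis of the Hessian estimation evolution strategy. *Evolutionary Computation*, 30. arXiv:2009.02732.

Glasmachers, T., Schaul, T., and Schmidhuber, J. (2010). A natural evolution strategy for multi-objective optimization. In *PPSN XI*.

He, X. (2026). On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510.

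Huang, C. and Zhang, Z. (2026). Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.

Igel, C., Hansen, N., and Roth, S. (2007). Covariance matrix adaptation for multi-objective optimization. *Evolutionary Computation*, 15.

Igel, C., Suttorp, T., and Hansen, N. (2006). A computational efficient covariance matrix update and a (1+1)-CMA for evolution strategies. In *GECCO*.

Kimura, R. and Akimoto, Y. (2026). Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.

McKinnon, K. I. M. (1998). Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM Journal on Optimization*, 9.

Morinaga, D., Fukuchi, K., Sakuma, J., and Akimoto, Y. (2022). Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467.

Rudolph, G. (2001). Self-adaptive mutations may lead to premature convergence. *IEEE Transactions on Evolutionary Computation*, 5.

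## Appendix

**Proof of Lemma 1.** In the normalized coordinates of Definition 1, the old covariance matrix is the identity and the new one is

$$\begin{pmatrix}\beta+c\tilde q^2&c\tilde q\tilde q_\perp\\ c\tilde q\tilde q_\perp&\beta+c\tilde q_\perp^2\end{pmatrix}.$$

Its first entry is $G$, its regression coefficient is $c\tilde q\tilde q_\perp/G$, and its Schur complement is $\beta+c\omega\tilde q_\perp^2$. This gives $C_{11}'$, $q'$, $s'$ and $\rho'$. The residual of the new path after regression is $\tilde q_\perp-c\tilde q^2\tilde q_\perp/G=\omega\tilde q_\perp$. Thus $q_\perp'=\sqrt\omega\,N(\sqrt\omega\,\tilde q_\perp)$. The inequality follows because $\omega\le1$ and $N$ is odd and increasing. ∎

---

**Proof of Lemma 2.** Iterate $F$ with independent inputs $(\lambda_t,Z_t)$. Let $\iota_n(\chi)$ be the expected value of $I$ in iteration $n$, starting from $\chi$. We first show that the oscillation of $\iota_n$ decays exponentially, uniformly for $\theta$ in compact subsets of $(0,1]$.

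Run two copies with the same inputs. At time $t$ their success rates differ by at most $(1-c_p)^t$. If $c_p=1$, their indicators $h$ always agree. Otherwise, the indicators computed from the success rates at time $t$ can differ only if

$$|\bar p_t-p_*|\le(1-c_p)^t,\qquad\text{where}\quad\bar p_t=(1-c_p)^t\bar p_0+c_p\sum_{j<t}(1-c_p)^j\lambda_{t-1-j}.$$

Choose $k$ with $(1-c_p)^k\le\frac13$, and put $j_0=\lfloor t/(2k)\rfloor$. Condition on all terms of the sum except those with $j=0,k,\dots,(j_0-1)k$. Different choices of the remaining terms give values of $\bar p_t$ that are at least $\frac12c_p(1-c_p)^{t/2}$ apart. For large $t$, at most one choice satisfies the displayed inequality. Its probability is at most $(1-\theta/2)^{j_0}$.

So, outside an event of exponentially small probability, the indicators agree in all iterations from $n/2$ to $n$. The map $N$ has Lipschitz constant at most $(1-c)^{-1/2}$. Each success in this period therefore multiplies the distance between the two values of $Q$ by at most $(1-c_c)/\sqrt{1-c}<1$, and failures leave it unchanged. For equal indicators, $I$ is Lipschitz in $\chi$, uniformly in $Z$. On the exceptional event we use (2) and the Cauchy–Schwarz inequality. This proves the exponential decay.

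Let $\mathcal P$ be the transition operator, so that $\iota_{n+1}=\mathcal P\iota_n$. The intervals $[\inf\iota_n,\sup\iota_n]$ are nested, and they shrink exponentially fast to a number $\mu(\theta)$. The series $H_\theta=\sum_{n\ge0}(\iota_n-\mu)$ has the required bound and satisfies $\iota_0+\mathcal PH_\theta-H_\theta=\mu$. Each $\iota_n(\chi)$ is a polynomial in $\theta$, so $\mu$ is continuous.

Finally, $\mathbb E\bar p_n\to\theta/2$ gives

$$\tfrac\theta4\log(1-c)\le\mu(\theta)-\kappa\left(\tfrac\theta2-\tau\right)\le K\theta.$$

Hence $\mu$ is negative for small $\theta$, and $\mu(1)>0$ by (1). Let $\theta_0$ be its largest zero. ∎

---

**Proof of Lemma 4.** By the Borel–Cantelli lemma, almost every $\zeta$ satisfies

$$\operatorname{dist}(\zeta,2^{-k}\mathbb Z)\ge2^{-k}/k^2\quad\text{for all large }k. \tag{13}$$

Fix such a $\zeta\ne\Phi(m_{0,1})$. Write $g=g_\zeta$, and let $x^*$ be its minimizer. It lies in the closure of no gap. Constants in this proof may depend on $\nu$.

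*Growth of $g$.* Suppose that $\ell^k\le|a-x^*|<\ell^{k-1}$. Then the segment from $x^*$ to $a$ contains an endpoint of an interval of level $k$, where $\Phi\in2^{-k}\mathbb Z$. By monotonicity and (13), $|\Phi(a)-\zeta|\ge2^{-k}/k^2$ for large $k$. Combining this with the Hölder bound and integrating gives

$$g(a)-g(x^*)=|a-x^*|^{1+\nu+o(1)}\qquad(a\to x^*). \tag{14}$$

We write $\approx$ for equality up to a factor $e^{o(t)}$. By Theorem 1 and (14), $r_t\approx A_t$, and $A_t$ decays exponentially but no faster. In particular $A_t^{o(1)}\approx1$ and $|X_t-x^*|\le A_te^{o(t)}$. Given the past, $X_t$ is normal with standard deviation $A_t$, so its density is at most $1/A_t$.

*Property (T1).* Apply Theorem 1(d) with $v=e_j$, for each $j\ge2$. The slopes and widths are bounded, so $\|x_t-m_t\|\le A_te^{o(t)}$. For $v=e_2$ we have $(v-se_1)^TC(v-se_1)=\rho^2C_{11}$. Hence the condition number is at least $\rho_t^{-2}$.

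*The differences $D_t$.* They are almost surely non-zero, and (14) gives $|D_t|\le A_t^{1+\nu}e^{o(t)}$. Let $a_t=g(m_{t,1})-g(x^*)$, and let $l_t$ be the length of the interval $\{g\le g(m_{t,1})\}$. By (14), $a_t\approx A_t^{1+\nu}$ and $l_t\approx A_t$.

The length of $\{g\le g(x^*)+a\}$ is a concave function of $a\ge0$ that vanishes at zero. So for $0<\epsilon\le1$, the set $\{|g-g(m_{t,1})|<\epsilon a_t\}$ has length at most $2\epsilon l_t$. Take $\epsilon=t^{-2}\min\{1,A_t/l_t\}$. Then $X_t$ falls into this set with probability at most $2t^{-2}$. The Borel–Cantelli lemma gives $|D_t|\approx A_t^{1+\nu}$.

*The gap containing $X_t$.* Call it $J_t$, and let $k_t$ be its generation. Suppose that $\ell^{j+1}<A_t\le\ell^j$ with $j\ge0$. Any interval of length $A_t$ meets the union of the intervals of level $j+i$ in measure at most $3\ell^j(2\ell)^i$. Summing over a partition of the line into such intervals shows that $X_t$ lies in this union with conditional probability at most $K(2\ell)^i$. With $i=\lceil\sqrt t\,\rceil$ these probabilities are summable. Hence eventually $k_t\le j+i$. This gives $k_t=O(t)$ and $|J_t|\ge A_te^{-o(t)}$.

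Conversely, $k_t\to\infty$ because $X_t\to x^*$, and $\Phi(X_t)\in2^{-k_t}\mathbb Z$. So (13) and the Hölder bound give

$$2^{-k_t}/k_t^2\le|\Phi(X_t)-\zeta|\le A_t^\nu e^{o(t)}.$$

Therefore $|J_t|\approx A_t$. For fixed $n$, the $n$-cell containing $X_t$ has length $\approx A_t^{1+b}$.

*Property (T2).* The probability that $X_t$ is within $A_tt^{-3}$ of one of $X_0,\dots,X_{t-1}$ is at most $2t^{-2}$. So this happens only finitely often. The $1$-cell containing $X_t$ is eventually shorter than $A_tt^{-3}$, and then it contains no earlier point.

*Property (T3).* Fix $n$. Consider the event that $X_t$ lies in an $n$-cell $P$ with $|P|\le A_t$, at distance at most $t^{-2}|P|$ from its boundary. If $\pi_t$ is the conditional density of $X_t$, then this event has conditional probability at most

$$2t^{-2}\sum_{|P|\le A_t}|P|\sup_P\pi_t\;\le\;2t^{-2}\int\sup_{|a'-a|\le A_t}\pi_t(a')\,da\;\le\;Kt^{-2}.$$

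It therefore occurs only finitely often. It follows that $\phi_n(X_t)\approx A_t^{1+\nu-b}$, and hence $|D_t|/\phi_n(X_t)\approx A_t^b$, which tends to zero exponentially fast. ∎
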